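\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{The Pinilla--Mishra--Sadler Bispectrum Theorem:\\
A Non-Recursive Proof for Low-Pass Signals\\ and a Correction for Other Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinilla, Mishra and Sadler stated that almost every signal of length $N$, bandwidth $B\le N/2$ and spectrum $\y$ is determined, up to trivial ambiguities, by $3B$ entries of the bispectrum function (BF) $\y[k_1]\overline{\y}[k_2]\y[k_1-k_2]$, or by $2B$ entries and the power spectrum. Their argument treats the band $\{0,\dots,B-1\}$. For this BF and every band containing the zero frequency, we derive both assertions from one identity, without induction. If $\y$ has no zeros in the band, each Fourier coefficient is one of two seed values times a quotient of two entries, and $2B$ entries suffice without the power spectrum. For other bands, uniqueness up to translation can fail. We prove the appropriate replacement: for spectra that are nonzero exactly on any given set of $B$ frequencies, $3B$ entries, or $2B$ entries and the power spectrum, determine the complete BF.
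\end{abstract}

\section{Introduction}

Third-order statistics retain the Fourier phases that the power spectrum discards. They are therefore used for signal recovery in seismology \cite{matsuoka}, optics \cite{bartelt,sadler} and multireference alignment \cite{bendory}. These statistics are highly redundant, and it is natural to ask how few of their values identify a signal.

For a signal $\x\in\mathbb{C}^N$ with discrete Fourier transform $\y$, Pinilla, Mishra and Sadler \cite{pms} define the \emph{bispectrum function} (BF) by
\begin{equation}\label{eq:BF}
\bB[k_1,k_2]=\y[k_1]\,\overline{\y}[k_2]\,\y[k_1-k_2].
\end{equation}
Their main result \cite[Proposition 1]{pms} asserts that $3B$ entries determine almost every signal of bandwidth $B\le N/2$ up to trivial ambiguities, and that $2B$ entries do so when the power spectrum is known and $N\ge3$. Their proof places the band at $\{0,\dots,B-1\}$, reduces the problem to $2^{B-1}$ sign patterns, and eliminates these by going through the BF row by row. We keep their definition \eqref{eq:BF}. The translation-invariant bispectrum of \cite{bendory} has $k_2-k_1$ in the last factor, and we treat it in Remark~\ref{rem:standard}.

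The simplest earlier route that we know to results of this kind is \emph{frequency marching} \cite{bartelt,sadler,bendory}, which fixes the first Fourier coefficients and obtains the others by induction. Recent versions appear in \cite{mataigne} and \cite[Proposition 3.4]{edidin}. A different approach uses algebraic geometry to recover almost every signal, up to symmetries, from $N+1$ generic linear combinations of bispectrum entries \cite{kreymer}.

Our observation is that \eqref{eq:BF} can be inverted without marching. Two suitable entries in the same column share two of their three factors, so their quotient compares two Fourier coefficients directly, however far apart they are. For every band containing $0$, this proves both assertions of \cite{pms} at once (Proposition~\ref{prop:main}). The proof has no induction and no elimination of sign patterns, and it does not separate magnitudes from phases. Marching can use fewer entries, about one per frequency against our two, so the gain is in the argument and not in the count.

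The theorem in \cite{pms} is stated for every position of the band, on the grounds that frequencies may be cyclically re-indexed. This reduction is invalid, and for some bands the BF vanishes identically. Proposition~\ref{prop:any} shows that the counts $3B$ and $2B$ nevertheless hold for every band, up to the ambiguities of the complete BF. Its proof is independent of Proposition~\ref{prop:main}. It combines the standard passage from monomials to lattices (see, e.g., \cite{domokos}) with a special case of Schinzel's determinant inequality \cite{schinzel}, which we reprove. Finally, we obtain the time-limited statement of \cite{pms} from a formula of Giannakis \cite{giannakis}.

Vectors and matrices are set in boldface, and their indices are read modulo $N$. A bar denotes complex conjugation, $\odot$ is the entrywise product, and $\be_a$ is the $a$-th standard basis vector. A measurement is one complex entry.

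\section{Problem Formulation}

\begin{definition}[Band-limited signal]
A \emph{band} is a set $\cI$ of $B$ consecutive integers. A signal \emph{has band $\cI$} if its spectrum $\y$ vanishes outside $\cI$ modulo $N$, and it is \emph{$B$-band-limited} if it has some such band. A signal with band $\cI$ is \emph{generic} if $\y[k]\ne0$ for all $k\in\cI$.
\end{definition}

The non-generic signals form the zero set of the polynomial $\prod_{k\in\cI}\y[k]$. Thus almost all signals with band $\cI$, in the sense of \cite{pms}, are generic.

The trivial ambiguities listed in \cite{pms} are relations among entries of $\bB$. A uniqueness statement needs operations on signals, so we make the term precise as follows.

\begin{definition}[Trivial ambiguity]\label{def:trivial}
A \emph{trivial ambiguity} for a frequency set $\cI$ is a map $\y\mapsto\bu\odot\y$, with $\bu\in\mathbb{C}^{\cI}$ fixed, that preserves the BF of every spectrum supported in $\cI$.
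\end{definition}

If $0\in\cI$ and $B\le N/2$, one example is the \emph{half-period shift} $\y[k]\mapsto(-1)^k\y[k]$, $k\in\cI$. For even $N$ this is the circular shift of $\x$ by $N/2$ samples. To check the invariance, note that a nonzero entry involves $k_1,k_2,k_3\in\cI$ with $k_3\equiv k_1-k_2\pmod N$. Since $|k_1-k_2-k_3|\le2B-2<N$, the congruence is an equality, and so $k_1+k_2+k_3$ is even.

\begin{proposition}\label{prop:main}
Let $\cI$ be a band of size $B\le N/2$ containing $0$. There is a set of at most $2B$ entries of \eqref{eq:BF} that determines every generic signal with band $\cI$, among all $B$-band-limited signals, up to the half-period shift.
\end{proposition}

\begin{proof}
Every signal satisfies
\begin{equation}\label{eq:key}
\y[r+2j]\;\bB[r+j,\,j]=\y[r]\;\bB[r+2j,\,j],
\end{equation}
because both sides equal $\y[r]\,\y[r+j]\,\y[r+2j]\,\overline{\y}[j]$.

The entry $\bB[0,0]=\y[0]\,|\y[0]|^2$ determines $\y[0]$. If $B\ge2$, pick $s\in\cI\cap\{1,-1\}$; then $\bB[s,0]=\y[s]^2\,\overline{\y}[0]$ determines $\y[s]$ up to sign. Write any other $k\in\cI$ as $k=r+2j$ with $r\in\{0,s\}$. The integers $j$ and $r+j$ are $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ in some order. They lie between $0$ and $k$, hence in $\cI$. Thus $\bB[r+j,j]\neq0$, and \eqref{eq:key} gives
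\begin{equation}\label{eq:formula}
\y[k]=\y[r]\,\frac{\bB[k,\,j]}{\bB[r+j,\,j]}.
\end{equation}
We have used at most two entries per frequency. Any signal that shares these entries obeys the same equations, so its spectrum on $\cI$ is $\y[k]$ or $(-1)^k\y[k]$, according to the sign at $s$. If it is $B$-band-limited, it has no nonzero coefficients besides these $B$.
\end{proof}

This proves both assertions of \cite[Proposition 1]{pms} for every band containing $0$, with no use of the power spectrum. The rest of this section concerns the other sign convention, the other bands, and time-limited signals.

\begin{remark}\label{rem:standard}
Identity \eqref{eq:key} is specific to \eqref{eq:BF}. For $\bA[k_1,k_2]=\y[k_1]\overline{\y}[k_2]\y[k_2-k_1]$, Proposition~\ref{prop:main} holds with the half-period shift replaced by the continuous translations $\y[k]\mapsto\lambda^k\y[k]$, $|\lambda|=1$. Here the proof is classical frequency marching. Measure $\bA[0,k]=\y[0]|\y[k]|^2$ for $k\in\cI$ and, if $B\ge2$, also $\bA[s,k]$ for $k,k-s\in\cI$. If $\y'$ shares these $2B-1$ entries and $\bu=\y'/\y$ on $\cI$, the first group gives $\bu[0]=1$ and $|\bu[k]|=1$. The second gives $\bu[k]=\bu[s]\bu[k-s]$. Hence $\bu[k]=\lambda^k$ with $|\lambda|=1$, and a $B$-band-limited competitor again vanishes off $\cI$.
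\end{remark}

The position of the band matters. Take $\cI=\{B,\dots,2B-1\}$ and $N\ge3B$. No difference of two elements of $\cI$ lies in $\cI$ modulo $N$, so \emph{every} signal with this band has $\bB=0$ and $\bA=0$. Even when the power spectrum is known, all $B$ Fourier phases remain free. Therefore \cite[Proposition 1]{pms} is false for general bands if its ambiguities are meant to be translations. With Definition~\ref{def:trivial}, it holds for every band, and indeed for every support.

\begin{proposition}\label{prop:any}
Let $\cI$ be any set of $B$ frequencies modulo $N$. There is a set of at most $3B$ entries of \eqref{eq:BF} that determines every spectrum with support exactly $\cI$, among spectra supported in $\cI$, up to the trivial ambiguities of Definition~\ref{def:trivial}. If the power spectrum is known, at most $2B$ entries suffice. The same holds with $\bA$ in place of $\bB$ throughout.
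\end{proposition}

\begin{proof}
In either convention an entry has the form $\y[a]\overline{\y}[b]\y[c]$. Call it \emph{active} if $a,b,c\in\cI$. All other entries vanish, and we may assume that an active entry exists. Let $\y'$ be supported in $\cI$, and put $\bu=\y'/\y$ on $\cI$. The two spectra share an active entry exactly when
\begin{equation}\label{eq:u}
\bu[a]\,\overline{\bu}[b]\,\bu[c]=1.
\end{equation}
If all these equations hold, then $\bu$ defines a trivial ambiguity. We select a few that imply the rest.

\textbf{Magnitudes.} Select at most $B$ active entries whose vectors $\be_a+\be_b+\be_c\in\mathbb{R}^{\cI}$ span those of all active entries. Every frequency occurring in an active entry occurs in a selected one, so \eqref{eq:u} makes $\bu$ nonzero there. The equations $\log|\bu[a]|+\log|\bu[b]|+\log|\bu[c]|=0$ then pass by linearity from the selected entries to all active entries. If the power spectrum is known, then $|\bu|=1$ and this selection is unnecessary.

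\textbf{Phases.} The phase part of \eqref{eq:u} reads $\langle\be_a-\be_b+\be_c,\arg\bu\rangle\in2\pi\mathbb{Z}$, where we set $\arg 0=0$. Such conditions are preserved by integer combinations. It therefore suffices to generate the lattice $\cL$ of all integer combinations of these vectors with at most $2B$ of them.

Let $d\le B$ be the rank of $\cL$. Select $d$ independent vectors from the list, and $d$ coordinates on which they form a nonsingular matrix $\bM$. Projection onto these coordinates embeds $\cL$ in $\mathbb{Z}^d$, so the selected vectors generate a subgroup of $\cL$ of index at most $|\det\bM|$.

Splitting each row as $(\be_a-\be_b)+\be_c$ writes $\det\bM$ as a sum of $2^d$ determinants in which every row has at most one $1$, at most one $-1$, and zeros elsewhere. Each of these equals $0$ or $\pm1$. Indeed, either all row sums vanish and the matrix is singular, or some row has a single nonzero entry and we expand along it and repeat. Hence the index is at most $2^d$. Adjoining a listed vector outside the current subgroup at least halves the index, so at most $d$ further vectors are needed.

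In total we have selected at most $B+2d\le3B$ entries, or $2d\le2B$ if the power spectrum is known.
\end{proof}

In particular, the selected data determine the complete BF. So for any given band and any notion of ambiguity, if the complete BF identifies a generic signal with that band, then $3B$ entries do. If the complete BF and the power spectrum identify it, then $2B$ entries and the power spectrum do.

The time-limited statement \cite[Corollary 1]{pms} uses $3S$ entries, or $2S$ with knowledge of the signal's power, of the third-order cumulant
\[
\bC[n_1,n_2]=\frac1N\sum_{n=0}^{N-1}\x[n]\,\overline{\x}[n-n_1]\,\x[n+n_2].
\]
Here $\x$ is \emph{$S$-time-limited}, meaning that it vanishes outside a window of $S$ cyclically consecutive samples. The statement follows from the slice formula of Giannakis \cite{giannakis}, whose proof we include.

\begin{proposition}\label{prop:time}
Let $S\le N/2$, and let $\x$ be $S$-time-limited and nonzero at both ends of its window. Then $S$ entries of $\bC$ determine $\x$, among $S$-time-limited signals, up to a circular shift.
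\end{proposition}

\begin{proof}
Circular shifts preserve $\bC$, so we may move the window of $\x$, and that of any competitor, to $\{0,\dots,S-1\}$. For $n_1=S-1$, only the term $n=S-1$ of the sum can be nonzero, because $S\le N/2$. With $\mu=\x[S-1]\,\overline{\x}[0]$, this gives
\[
\bv[m]:=N\,\bC[S-1,\,m-S+1]=\mu\,\x[m],\qquad 0\le m<S.
\]
Now $\bv[S-1]\,\overline{\bv}[0]=\mu|\mu|^2$ determines $\mu\neq0$, and $\x[m]=\bv[m]/\mu$.
\end{proof}

\section{Reconstruction Algorithm}

The proof of Proposition~\ref{prop:main} is an inversion procedure, recorded as Algorithm~\ref{alg:direct}. No pass of its loop uses the result of another.

\begin{algorithm}[H]
\caption{Direct inversion of \eqref{eq:BF} for a generic signal, with $0\in\cI$ and $2\le B\le N/2$}
\label{alg:direct}
\begin{algorithmic}[1]
\State Pick $s\in\cI\cap\{1,-1\}$ and set $\y\gets\boldsymbol{0}$.
\State $\y[0]\gets\bB[0,0]/|\bB[0,0]|^{2/3}$
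\State $\y[s]\gets$ either square root of $\bB[s,0]/\overline{\y}[0]$
\ForAll{$k\in\cI\setminus\{0,s\}$}
\State Write $k=r+2j$ with $r\in\{0,s\}$, and set $\y[k]\gets\y[r]\,\bB[k,j]/\bB[r+j,j]$.
\EndFor
\State \textbf{return} the inverse Fourier transform of $\y$.
\end{algorithmic}
\end{algorithm}

Relative errors therefore do not accumulate across the band. Suppose that each measured entry is multiplied by its own factor $e^{\delta}$, with $\delta\in\mathbb{C}$ and $|\delta|\le\eta$. Line 2 is then off by the factor $e^{\delta-\frac23\operatorname{Re}\delta}$, whose exponent has modulus at most $\eta$. Up to sign, the same bound holds in Line 3, since the square root halves an exponent of modulus at most $2\eta$. Line 5 adds at most $2\eta$. Up to the half-period shift, every coefficient is thus recovered within a factor $e^{\varepsilon}$ with $|\varepsilon|\le3\eta$, for all $B$.

\section{Numerical Example}

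Let $N=10$, $\cI=\{0,\dots,4\}$ and $(\y[0],\dots,\y[4])=(1,\,i,\,2,\,1+i,\,3)$. The entries $\bB[0,0]=1$ and $\bB[1,0]=-1$ give $\y[0]=1$ and $\y[1]=\pm i$. Formula \eqref{eq:formula} gives
\[
\y[2]=\frac{\bB[2,1]}{\bB[1,1]}=\frac21,\qquad
\y[3]=\pm i\,\frac{\bB[3,1]}{\bB[2,1]}=\pm i\,\frac{2-2i}{2},\qquad
\y[4]=\frac{\bB[4,2]}{\bB[2,2]}=\frac{12}{4}.
\]
The two outputs $(1,\pm i,2,\pm(1+i),3)$ are the spectra of $\x$ and of its shift by five samples.

\section{Summary}

For the BF \eqref{eq:BF} and generic signals whose band contains $0$, both assertions of the uniqueness theorem of \cite{pms} follow from the single identity \eqref{eq:key}, with at most $2B$ entries and no recursion. For other bands, recovery up to translation can be impossible. On every support, however, $3B$ entries, or $2B$ entries and the power spectrum, determine the complete BF of a spectrum with no zeros on that support.

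\end{document}
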